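# High-Rank Matrix Completion by Convex Programming: Varieties and Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the completion of a $d\times N$ matrix whose columns lie on an algebraic variety, such as a union of subspaces. The matrix may have full rank, while the matrix of degree-$\ell$ monomials of its columns has low rank $R$. Completing this lifted matrix works well in experiments, but its entries are observed in a strongly dependent pattern, and a recovery guarantee for a tractable algorithm has been missing. We prove one for nuclear norm minimization (NNM). Under an incoherence condition adapted to the pattern, recovery is exact from $m=O(R^{1/\ell}\log(dN))$ entries per column once $N\gtrsim R(d/m)^\ell\log^2(dN)$.

For a union of $K$ random $r$-dimensional subspaces, we show that $m=O(rK^{1/\ell}+r\log^4(dN))$ suffices. The first term matches the degrees-of-freedom lower bound for the lifted problem up to a constant. Polynomially many subspaces can therefore be handled in polynomial time, from polynomially many columns and $O(rd^{\delta})$ entries per column, for every fixed $\delta>0$.

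## 1 Introduction

High-rank matrix completion asks for the missing entries of a matrix whose columns have a low-dimensional but nonlinear structure. The main example is a union of $K$ subspaces of dimension $r$ in $\mathbb R^d$. When $Kr\ge d$, the matrix typically has full rank and low-rank completion does not apply.

Let $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$, and suppose that we see the coordinates of $x_c$ in a random set $S_c\subseteq[d]$ of expected size $m$. Ongie, Willett, Nowak and Balzano [15] proposed a reduction to the low-rank case. In the form developed in [14], it has two steps.

**Lifting.** Replace each column by a vector $\phi(x_c)\in\mathbb R^D$ of monomials of degree $\ell$. Polynomial relations among the coordinates become linear relations among the rows of
$$M=[\phi(x_1),\dots,\phi(x_N)].$$
For a union of subspaces, the rank $R$ of $M$ is at most $Kr^\ell$, while $D$ is of order $d^\ell$. An entry of $M$ is known when all variables of its monomial are observed. Let $\Omega$ be the set of these entries.

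**Low-rank completion.** Complete $M$ and read off $X$. The standard tractable way to do so is
$$\text{minimize }\ \|Z\|_*\quad\text{subject to }\ Z_{ac}=M_{ac}\ \text{ for all }(a,c)\in\Omega.\tag{1}$$

A parameter count [15] predicts that lifting succeeds when
$$m\gtrsim R^{1/\ell}\qquad\text{and}\qquad N\gtrsim R\,(d/m)^\ell.\tag{2}$$
Whether an efficient algorithm comes close to (2) has remained open. The theory of low-rank completion does not answer this question, because $\Omega$ is far from an independent sample. A single missing entry of $X$ erases on the order of $d^{\ell-1}$ entries of $M$.

### 1.1 Our contributions

We show that the program (1) attains (2) up to logarithmic factors.

#### 1.1.1 General varieties

We introduce an incoherence condition on the groups of rows of $M$ that are erased together. Under this condition, (1) is exact with one extra logarithm in $m$ and two in $N$ (Theorem 1). The result holds for any features that each depend on at most $\ell$ coordinates. It does not involve the singular values of $M$.

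#### 1.1.2 Unions of subspaces

For random subspaces we verify incoherence and also remove the logarithmic factor from the leading term in $m$ (Theorem 2). Once $K$ exceeds a power of $\log(dN)$, it suffices to observe $O(rK^{1/\ell})$ entries per column. Below this order, $M$ is not determined by its rank and its known entries.

### 1.2 Discussion

The program (1) is a semidefinite program of polynomial size for fixed $\ell$. It needs no clustering step and no knowledge of $K$ or $r$.

Our optimality statements concern the lifted problem at a given degree. If computation is ignored, order $\max\{r,\log d\}$ entries per column determine a generic union of subspaces [16]. We do not decide whether another efficient method can avoid the factor $K^{1/\ell}$. Our bound on $N$ also exceeds (2) by a squared logarithm, which we do not claim is sharp.

**Paper organization.** Section 2 reviews earlier work and Section 3 states the theorems. Section 4 describes the dual construction common to both. Sections 5 and 6 prove the theorems, using lemmas proved in the appendices.

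## 2 Related work and comparison

Eriksson, Balzano and Nowak [8] gave an algorithm for unions of subspaces that uses $O(r\log^2d)$ entries per column, but it needs superpolynomially many columns. Pimentel-Alarcón and Nowak [16] showed that $O(Krd)$ columns suffice for identifiability, without an efficient algorithm. Guarantees for sparse subspace clustering with missing data [5, 20] require most entries to be observed.

The closest work is [14, 15]. These papers bound the lifted rank, derive the count (2), and report successful experiments. The paper [14] also gives conditions under which the minimum-rank completion is unique. To our knowledge, no earlier result shows that a tractable relaxation finds it.

For ordinary low-rank matrices, exact recovery by NNM goes back to Candès and Recht [4]. We use the golfing scheme of Gross [9], and our slice norm extends the row norm used by Chen [6]. Recent work [11, 21] reaches the optimal single logarithm for independently sampled entries. Our dual analysis differs from standard golfing in three respects.

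1. We never divide the observations within a column, since doing so loses a logarithm in $m$. We solve the constraints of each column exactly and divide the columns into batches.
2. The initial residual then depends on every column. We correct the residual of each half of the columns with the other half, as in cross-fitting [7].
3. We truncate each correction spectrally. As a result, the construction needs only second moments of the dependent pattern.

For random subspaces we need the extreme singular values of a block matrix of tensor powers, without logarithmic loss. Related bounds for matrix chaoses appear in [2]. Our proof combines the barrier method [3, 17] with the trace exponential method [1].

## 3 Problem setup and main theorems

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Set
$$p=m/d,\qquad L=\log(d+D+N).$$
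An event holds *with high probability* (w.h.p.) if its probability is at least $1-e^{-bL}$, where $b$ is any constant fixed in advance. Intermediate steps use larger values of $b$, which permits union bounds over $e^{O(L)}$ events. Constants depend only on $\ell$ and $b$.

### 3.1 Lifted completion setup

Each feature $a\in[D]$ has a *scope* $I(a)\subseteq[d]$ of size at most $\ell$, and $\phi_a(x)$ depends only on the coordinates in $I(a)$. The *mask* $S_c$ contains each coordinate with probability $p$, independently over coordinates and columns. Thus
$$\Omega=\{(a,c):I(a)\subseteq S_c\}.$$

If the features include the coordinates themselves, then $X$ is a submatrix of $M$. Another example is the *square-free lift*, with one feature $\prod_{i\in I}x(i)$ for each set $I$ of size $\ell$. In that case, if $I'$ consists of $\ell-1$ observed nonzero coordinates of $x_c$, then
$$x_c(j)=M_{I'\cup\{j\},\,c}\Big/\prod_{i\in I'}x_c(i)\qquad\text{for }j\notin S_c.\tag{3}$$
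We decode a zero column of $M$ as $x_c=0$.

Let $M=U\Sigma V^T$ be a compact singular value decomposition, of rank $R\ge1$. Let $v_c^T$ be row $c$ of $V$, and put $\nu=\max_c\|v_c\|^2$. For $J\subseteq[d]$, let $P_J$ be the coordinate projection onto the *slice* $\{a:J\subseteq I(a)\}$. Note that $P_\emptyset=I$, and $P_J=0$ when $|J|>\ell$.

**Definition 1 (Incoherence).** For $\mu_0,\mu_1\ge1$, the matrix $M$ is $(\mu_0,\mu_1)$-incoherent if
$$\|P_JU\|^2\le\Big(\frac{\mu_0R^{1/\ell}}{d}\Big)^{|J|}\ \text{ for all }J\ne\emptyset,\qquad \nu\le\frac{\mu_1R}{N}.$$

For $\ell=1$ and $\phi(x)=x$, this is the usual definition. For larger $\ell$, some control of slices is necessary. If $\|P_{\{i\}}U\|=1$, then any column that misses coordinate $i$ can be changed within the range of $U$ without affecting the data.

### 3.2 Analysis of general varieties

**Theorem 1.** Let $M$ be fixed and $(\mu_0,\mu_1)$-incoherent. If
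$$m\ge C_0\mu_0R^{1/\ell}L\qquad\text{and}\qquad N\ge C_0\mu_1R\,(d/m)^\ell L^2$$
for a sufficiently large constant $C_0$, then w.h.p. $M$ is the unique minimizer of (1).

#### 3.2.1 Discussion and comparison

Both inequalities in (2) are necessary. If column $c$ has fewer than $R$ known entries, then some nonzero vector $Uz$ vanishes on them, and $M+Uze_c^T$ is a second completion of rank at most $R$. The same argument applies to rows. For the square-free lift, Markov's inequality shows that the rank-$R$ completion is unique with probability at most
$$\min\Big\{\frac{m^\ell}{\ell!\,R},\ \frac{Np^\ell}{R}\Big\}.\tag{4}$$
Theorem 1 is therefore optimal up to logarithms when $\mu_0$ and $\mu_1$ are bounded.

### 3.3 Analysis of unions of subspaces

**Model 1.** The columns lie in the union of $K$ independent, uniformly random $r$-dimensional subspaces of $\mathbb R^d$. The masks are independent of the subspaces and the columns. The lift is square-free of degree $\ell$.

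**Theorem 2.** Under Model 1, suppose that
$$m\ge C_0\,r\,(K^{1/\ell}+L^4)$$
for a sufficiently large constant $C_0$.

1. W.h.p. the subspaces have the following property. For every choice of columns in their union with $p^\ell\ge C_0\nu L^2$, w.h.p. over the masks, $M$ is the unique minimizer of (1) and (3) recovers $X$.
2. Suppose that each subspace contributes $N/K$ independent uniform points of its unit sphere. Then recovery is exact w.h.p. whenever
$$N\ge 2C_0Kr^\ell(d/m)^\ell L^2.$$

If $\ell=2$ and $m\le d/L$, both conclusions also hold for the full quadratic lift, which includes the squares $x(i)^2$.

#### 3.3.1 Discussion and comparison

In part 2, the proof shows that w.h.p. $R=K\binom{r+\ell-1}{\ell}\ge Kr^\ell/\ell!$. By (4), the bound on $m$ is then optimal up to a constant for $K\ge L^{4\ell}$, and the bound on $N$ is optimal up to $L^2$.

| Work | Entries per column | Columns | Type of result |
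|---|---|---|---|
| [8] | $O(r\log^2d)$ | superpolynomial | algorithm |
| [5, 20] | most entries | polynomial | clustering algorithm |
| [16] | $O(\max\{r,\log d\})$ | $O(Krd)$ | identifiability |
| **This paper** | $O(rK^{1/\ell}+rL^4)$ | $O(Kr^\ell(d/m)^\ell L^2)$ | convex program |
| Count of [15]; see (4) | $\Omega(rK^{1/\ell})$ | $\Omega(Kr^\ell(d/m)^\ell)$ | necessary for the lift |

*Table 1: Results for unions of subspaces. The assumptions on the subspaces and points differ between rows.*

For example, take $K=d/r\ge L^8$, so that $X$ has full rank. The square-free quadratic lift recovers $X$ from $O(\sqrt{rd})$ entries in each of $O(d^2\log^2d)$ columns. More generally, let $K\le d^{\gamma}$ and fix $\delta>0$. With $\ell=\lceil\gamma/\delta\rceil$, it suffices to have $O(rd^\delta)$ entries in each of $O(d^\ell\log^2d)$ columns.

## 4 Dual analysis under dependent sampling

For a mask $S$, define the diagonal matrix
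$$W=\operatorname{diag}\big(p^{-|I(a)|}\mathbf 1\{I(a)\subseteq S\}\big)_{a\in[D]}.$$
It satisfies $\mathbb EW=I$ and $0\preceq W\preceq p^{-\ell}I$. We write $W_c$ when $S=S_c$.

Call $S$ *good* if $U^TWU\succeq I/4$, and let $\pi$ be the probability that a mask is not good. With a good mask, a column could be completed if $U$ were known. The next proposition gives conditions under which NNM succeeds without knowing $U$.

**Proposition 1.** There are constants $\varepsilon>0$ and $C_1$ with the following property. Suppose that

- (a) $\|P_JU\|\le\varepsilon p^{|J|/2}$ for all $J\ne\emptyset$;
- (b) $p^\ell\ge C_1\nu L^2$.

Then $M$ is the unique minimizer of (1) with probability at least $1-N\pi-e^{-bL}$.

Condition (a) contains no logarithm, which is what makes the sharp order in Theorem 2 possible.

To prove the proposition, we seek a matrix $Y$ supported on $\Omega$ with $U^TY=V^T$, with $YV\approx U$, and with $\|Y-UV^T\|\le1/2$. The first equation separates over columns, and we solve it by least squares. We then reduce the residual $YV-U$ by corrections orthogonal to $U$. Progress is measured in the *slice norm*
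$$\|E\|_\sharp=\max_{|J|\le\ell}\ p^{-|J|/2}\|P_JE\|,\qquad E\in\mathbb R^{D\times R}.$$
The maximum includes $J=\emptyset$, so $\|E\|\le\|E\|_\sharp$.

## 5 Proof of Theorem 1

**Proof outline.** Part 1 proves Proposition 1. Part 2 checks its hypotheses under Definition 1. The lemmas of this section are proved in Appendix A.

### 5.1 Preliminaries

In this subsection and the next, assume (a) and (b), with $\varepsilon$ small and $C_1$ large. The constants $C$ do not depend on $\varepsilon$ or $C_1$. We may assume $N\pi\le1$. Since $\nu\ge R/N$, we have
$$Rp^{-\ell}\le N/C_1,\qquad \pi p^{-\ell}\le1/C_1.\tag{5}$$
Put $P_\perp=I-UU^T$. Let $\Gamma=(U^TWU)^{-1}$ for a good mask and $\Gamma=0$ otherwise. Write $\mathbb E_J$ for expectation conditional on $J\subseteq S$.

**Lemma 1.** Let $|J|\le\ell$, let $E$ be fixed, and let $x=P_Jx$ be a fixed unit vector. For every random vector $\zeta$,
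$$\mathbb E_J\|E^TWx\|^2\le2^\ell p^{-|J|}\|E\|_\sharp^2,\tag{6}$$
$$|\mathbb E\,x^TWE\zeta|\le2^{\ell/2}p^{|J|/2}\|E\|_\sharp\,(\mathbb E_J\|\zeta\|^2)^{1/2},\tag{7}$$
$$\|\mathbb E_J\,E^TWE\|\le2^\ell\|E\|_\sharp^2.\tag{8}$$
If $J\ne\emptyset$ or $U^Tx=0$, then (6) and (7) hold for $E=U$ with $\varepsilon$ in place of $\|E\|_\sharp$.

We call a $D\times R$ matrix $F=F(S)$ *$\kappa$-admissible* if, for all masks and all $J$,
$$\|F\|\le\kappa p^{-\ell/2},\qquad \mathbb E\|P_JF\|^2\le\kappa^2p^{|J|-\ell},\qquad \|\mathbb EFF^T\|\le\kappa^2.$$
We call a matrix *observable* if its row $a$ vanishes whenever $I(a)\not\subseteq S$.

**Lemma 2.**

1. There is a $C$-admissible matrix $F^0(S)$ with $U^TF^0=0$ such that $U+F^0$ is observable for every good mask, and
$$\|\mathbb EF^0\|_\sharp\le C\varepsilon,\qquad\|\mathbb EF^0(F^0)^T\|\le C\varepsilon^2.$$
2. For every fixed $E$ with $U^TE=0$, there is an observable, $C\|E\|_\sharp$-admissible matrix $F(E,S)$ with $U^TF=0$ and
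$$\|E-\mathbb EF\|_\sharp\le\tfrac14\|E\|_\sharp.$$

The next lemma averages such matrices over a set of columns.

**Lemma 3.** Fix $\mathcal C\subseteq[N]$, a number $q>0$ and an $R\times R$ matrix $T$. Suppose that
$$G:=\sum_{c\in\mathcal C}v_cv_c^T\preceq2qI,\qquad\|T\|\le2/q,\qquad\beta:=\frac{\nu L}{qp^\ell}\le1.$$
If $F$ is $\kappa$-admissible, then w.h.p. the matrix $Y=\sum_{c\in\mathcal C}F(S_c)Tv_ce_c^T$ satisfies
$$\|YV-(\mathbb EF)TG\|_\sharp\le C\kappa\sqrt\beta,\qquad \|Y\|^2\le\frac Cq\big(\|\mathbb EFF^T\|+\kappa^2\beta\big).$$

We also need a bound on the null space of the sampling operator.

**Lemma 4.** W.h.p., every $\Delta$ that vanishes on $\Omega$ satisfies
$$\|P_\perp\Delta V\|_F\le2p^{-\ell/2}\|P_\perp\Delta(I-VV^T)\|_F.$$

### 5.2 Part 1: Proof of Proposition 1

**Partitioning the columns.** Let $t_0=\lceil L\rceil$. Choose $q_1,\dots,q_{t_0}$ proportional to $2^{-t}+1/t_0$, with sum $1/2$. Then $q_t\ge(2^{-t}+1/t_0)/4$, so (b) gives
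$$\frac{\nu L}{q_tp^\ell}\le\frac8{C_1}.$$
For $h\in\{1,2\}$ and $t\in[t_0]$, assign each column independently to the batch $\mathcal C_{h,t}$ with probability $q_t$. By the matrix Chernoff inequality, with positive probability every batch satisfies
$$\tfrac12q_tI\preceq G_{h,t}:=\sum_{c\in\mathcal C_{h,t}}v_cv_c^T\preceq2q_tI.$$
Fix such a partition, which depends only on $V$. The two halves are $\mathcal C_h=\bigcup_t\mathcal C_{h,t}$.

**Constructing the dual certificate.** For $h\in\{1,2\}$, let $h'=3-h$ and set
$$Y^{0,h}=\sum_{c\in\mathcal C_h}F^0(S_c)v_ce_c^T,\qquad E^{0,h}=Y^{0,h}V.$$
For $t=1,\dots,t_0$, set
$$Y^{t,h}=\sum_{c\in\mathcal C_{h',t}}F(E^{t-1,h},S_c)\,G_{h',t}^{-1}v_ce_c^T,\qquad E^{t,h}=E^{t-1,h}-Y^{t,h}V.$$
Every residual satisfies $U^TE^{t,h}=0$, so the recursion is well defined. The certificate is
$$Y=UV^T+Y_\perp,\qquad Y_\perp=\sum_{h=1}^2\Big(Y^{0,h}-\sum_{t=1}^{t_0}Y^{t,h}\Big).$$
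By construction, $U^TY_\perp=0$ and $Y_\perp V=E^{t_0,1}+E^{t_0,2}$. With probability at least $1-N\pi$ all masks are good, and then $Y$ is supported on $\Omega$ by Lemma 2.

**Bounding the certificate.** Put $\eta=\varepsilon+C_1^{-1/2}$. Lemma 2 and Lemma 3, with $q=1$ and $T=I$, give w.h.p.
$$\|Y^{0,h}\|\le C\eta,\qquad\|E^{0,h}\|_\sharp\le C\eta.$$
The residual $E^{t-1,h}$ depends only on the masks in $\mathcal C_h$ and in $\mathcal C_{h',1},\dots,\mathcal C_{h',t-1}$. It is therefore independent of the masks in $\mathcal C_{h',t}$. Conditioning on it and applying the same lemmas with $q=q_t$, we obtain w.h.p.
$$\|E^{t,h}\|_\sharp\le\big(\tfrac14+CC_1^{-1/2}\big)\|E^{t-1,h}\|_\sharp\le\tfrac12\|E^{t-1,h}\|_\sharp,$$
$$\|Y^{t,h}\|\le Cq_t^{-1/2}\|E^{t-1,h}\|_\sharp\le C\eta\,2^{-t/2}.$$
Take a union bound over $t$ and $h$. By (5), $\sqrt R\,2^{-t_0}\le\sqrt{R/N}\le p^{\ell/2}$. For $\eta$ small enough, it follows that
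$$\|Y_\perp\|\le\tfrac12,\qquad\|Y_\perp V\|_F\le\tfrac18p^{\ell/2}.\tag{9}$$

**Validating optimality.** Let $\Delta$ vanish on $\Omega$, and put $\Delta_\perp=P_\perp\Delta(I-VV^T)$. Since $\langle Y,\Delta\rangle=0$, the subgradient inequality for the nuclear norm gives
$$\begin{aligned}\|M+\Delta\|_*-\|M\|_*&\ge\|\Delta_\perp\|_*+\langle UV^T,\Delta\rangle\\&=\|\Delta_\perp\|_*-\langle Y_\perp,\Delta_\perp\rangle-\langle Y_\perp V,P_\perp\Delta V\rangle\\&\ge\tfrac14\|\Delta_\perp\|_*.\end{aligned}$$
The last step uses (9) and Lemma 4.

If $\Delta_\perp=0$, then Lemma 4 gives $P_\perp\Delta=0$. Column $c$ of $\Delta$ is then of the form $Uz_c$ with $W_cUz_c=0$. As $S_c$ is good, $z_c=0$. Hence $M$ is the unique minimizer. ∎

### 5.3 Part 2: Validating the hypotheses

To bound $\pi$, we use a matrix version of the inductive argument of Kim and Vu [13].

**Lemma 5.** Let $A_I\succeq0$ be $R\times R$ matrices indexed by the subsets of $[d]$ of size at most $k$. Suppose that $\|\sum_{I\supseteq J}A_I\|\le\lambda(\beta p)^{|J|}$ for every $J$, including $J=\emptyset$. Then $Z=\sum_Ip^{-|I|}\mathbf 1\{I\subseteq S\}A_I$ satisfies
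$$\mathbb P\big(\|Z-\mathbb EZ\|>\lambda/2\big)\le2R(d+2)^k\exp\Big(-\frac1{40k\beta}\Big).$$

The assumptions of Theorem 1 give $\|P_JU\|^2\le(p/(C_0L))^{|J|}$ and $p^\ell\ge C_0\nu L^2$. Thus (a) and (b) hold for large $C_0$.

Let $u_a^T$ be row $a$ of $U$. Apply Lemma 5 with $A_I=\sum_{a:I(a)=I}u_au_a^T$, $k=\ell$, $\lambda=1$ and $\beta=1/(C_0L)$. Here $Z=U^TWU$ and $\mathbb EZ=I$, so
$$\pi\le2R(d+2)^\ell e^{-C_0L/(40\ell)}.$$
Theorem 1 now follows from Proposition 1. ∎

## 6 Proof of Theorem 2

We again apply Proposition 1. The restriction of a Gaussian basis to $n$ coordinates is a Gaussian basis in dimension $n$. A single estimate therefore controls both the lift and its observed part. The lemmas of this section are proved in Appendix B.

### 6.1 Preliminaries

Let $\mathrm{Sym}$ be the space of symmetric tensors in $(\mathbb R^r)^{\otimes\ell}$. Its dimension is $r_\ell=\binom{r+\ell-1}\ell\le r^\ell$. Put $D_n=\binom n\ell$.

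For a standard Gaussian matrix $A\in\mathbb R^{n\times r}$ with rows $g_1,\dots,g_n$, define $\Phi(A):\mathrm{Sym}\to\mathbb R^{D_n}$ by
$$(\Phi(A)z)_{\{i_1,\dots,i_\ell\}}=D_n^{-1/2}\langle z,\ g_{i_1}\otimes\dots\otimes g_{i_\ell}\rangle.$$
The range of $\Phi(A)$ contains the square-free lift of every vector in the range of $A$. Since the $g_i$ are independent, centered and isotropic,
$$\mathbb E\,\Phi(A)\Phi(A)^T=(r_\ell/D_n)I.\tag{10}$$

**Lemma 6.** Let $t\ge\max\{2,\log n\}$ and $n\ge\max\{2\ell,rt^2\}$. For every fixed symmetric $Q$, with probability at least $1-e^{-t}$,
$$\Big\|\Phi(A)^TQ\,\Phi(A)-\frac{\operatorname{tr}Q}{D_n}I\Big\|\le Ct\sqrt{r/n}\,\|Q\|.$$

A bound of this kind removes the logarithm from the matrix Chernoff inequality.

**Lemma 7.** Let $Y_1,\dots,Y_K$ be independent random $w\times h$ matrices. Let $\alpha>0$ and $t\ge1$, with $K\ge t^3$ and $Kh\le w\le e^t$. Suppose that $\mathbb EY_kY_k^T\preceq(\alpha/K)I$. Suppose also that for each $k$ and each fixed $Q\succeq0$, with probability at least $1-e^{-3t}$,
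$$\|Y_k^TQY_k\|\le\alpha\Big(\frac{\operatorname{tr}Q}w+\frac{\|Q\|}t\Big).\tag{11}$$
Then $\|\sum_kY_kY_k^T\|\le100\alpha$ with probability at least $1-5e^{-2t}$.

**Lemma 8.** Let $Cr(K^{1/\ell}+L^4)\le n\le d$, and let $A_1,\dots,A_K$ be independent standard Gaussian $n\times r$ matrices. Then w.h.p. the matrix $\Phi=[\Phi(A_1),\dots,\Phi(A_K)]$ satisfies $\|\Phi^T\Phi-I\|\le1/3$.

### 6.2 Validating the conditions of Proposition 1

Realize the subspaces as the ranges of standard Gaussian matrices $A_k\in\mathbb R^{d\times r}$, and form $\Phi$ with $n=d$. For every choice of columns, the range of $U$ lies in that of $\Phi$. We work on the event of Lemma 8.

**Validating condition (a).** Every unit vector in the range of $U$ equals $\Phi z$ with $\|z\|^2\le3/2$. Hence $\|P_JU\|^2\le\frac32\|P_J\Phi\|^2$.

Contracting a tensor first with the rows indexed by $J$ shows that
$$\|P_J\Phi(A)\|^2\le D_d^{-1}\|A\|^{2(\ell-|J|)}\prod_{i\in J}\|g_i\|^2.$$
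W.h.p. $\|A\|^2\le9d$ and $\|g_i\|^2\le CrL$ for all $i$. The right side is then at most $C(rL/d)^{|J|}$.

Replace by zero each block $P_J\Phi(A_k)$ that violates this bound, and apply the matrix Chernoff inequality using (10). W.h.p., for all $1\le|J|\le\ell$,
$$\|P_J\Phi\|^2\le C\Big(\frac{Kr^\ell}{d^\ell}+L\Big(\frac{rL}d\Big)^{|J|}\Big)\le C\Big(\frac{Kr^\ell}{m^\ell}+\frac{rL^2}m\Big)p^{|J|}.$$
This proves (a), with as small a constant as we wish when $C_0$ is large.

**Bounding $\pi$.** Let $S$ be an independent mask and $n=|S|$. W.h.p. $n-\ell\ge(1-\frac1{3\ell})m$, in which case
$$p^{-\ell}D_n/D_d\ge\big((n-\ell)/m\big)^\ell\ge2/3.$$
Let $\Phi_S$ be the matrix of Lemma 8 built from the rows of the $A_k$ in $S$. Applying that lemma conditionally on $S$, we get w.h.p.
$$\Phi^TW\Phi=\frac{D_n}{p^\ell D_d}\Phi_S^T\Phi_S\succeq\frac49I\succeq\frac13\Phi^T\Phi.\tag{12}$$
This implies $U^TWU\succeq I/3$.

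The probability in (12) is over both the bases and the mask. If it fails with probability at most $e^{-2b'L}$, then by Markov's inequality its conditional failure probability is at most $e^{-b'L}$, outside a set of bases of probability $e^{-b'L}$. For the remaining bases, $\pi\le e^{-b'L}$ for every choice of columns, where $b'$ is as large as we wish. Condition (b) is assumed in part 1, so Proposition 1 shows that (1) recovers $M$.

**Recovering $X$.** If $x_c=A_kz$ with $z\ne0$, then (12) for $S_c$ shows that some observed square-free monomial of $x_c$ is nonzero. Thus (3) applies. This proves part 1.

**Random points.** Let $z_c\in\mathbb R^r$ be the coordinates of $x_c$ in an orthonormal basis of its subspace. Since $\Phi$ is injective, $M$ has the same row space as the block-diagonal matrix whose $k$th block has the columns $z_c^{\otimes\ell}$ from subspace $k$.

For uniform $z$ on the sphere, the operator $H=\mathbb E\,z^{\otimes\ell}(z^{\otimes\ell})^T$ is positive definite on $\mathrm{Sym}$. By rotation invariance $\|H^{-1/2}z^{\otimes\ell}\|^2$ is constant, so it equals $r_\ell$. Since $N/K\ge Cr_\ell L$, the matrix Chernoff inequality shows that w.h.p. each block has Gram matrix at least $\frac N{2K}H$. Therefore $R=Kr_\ell$ and $\nu\le2Kr_\ell/N$, and part 2 follows from part 1.

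**The full quadratic lift.** Including the squares appends $d$ rows to $\Phi$. The map remains injective, so the row space of $M$ is unchanged.

Appended row $i$ has squared norm $D_d^{-1}\sum_k\|A_k^Te_i\|^4$. The function $(\sum_k\|A_k^Te_i\|^4)^{1/4}$ is $1$-Lipschitz and has mean at most $(3Kr^2)^{1/4}$. By Gaussian concentration, the corresponding row $u_i^T$ of $U$ satisfies w.h.p.
$$\|u_i\|^2\le C(Kr^2+L^2)/d^2\le Cp^2/C_0^2.$$
Each nonempty slice gains at most one such row, so (a) still holds.

The squares are observed independently with probability $p\le1/L$. By the matrix Bernstein inequality, their contribution to $U^TWU$ is w.h.p. within $1/12$ of its mean. By (12), the contribution of the square-free rows is at least one third of its mean. The two means sum to $I$, so $U^TWU\succeq I/4$. The rest of the proof is unchanged. ∎

## Appendix A: Proof of Lemmas in Section 5

Put $\xi_i=p^{-1}\mathbf 1\{i\in S\}-1$ and $\xi_J=\prod_{i\in J}\xi_i$. The variables $\xi_J$ are orthogonal, with $\mathbb E\xi_J^2\le p^{-|J|}$. Expanding $\prod_{i\in I(a)}(1+\xi_i)$ gives $W=\sum_J\xi_JP_J$. Also $\sum_JP_J\preceq2^\ell I$.

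### A.1 Proof of Lemma 1

If $J\not\subseteq S$, then $Wx=0$. If $J\subseteq S$, then
$$Wx=p^{-|J|}\sum_{J'\cap J=\emptyset}\xi_{J'}P_{J\cup J'}x.$$
By orthogonality,
$$\mathbb E_J\|E^TWx\|^2\le p^{-2|J|}\sum_{J'\cap J=\emptyset}p^{-|J'|}\|P_{J\cup J'}E\|^2\,\|P_{J\cup J'}x\|^2\le2^\ell p^{-|J|}\|E\|_\sharp^2.$$
This is (6). For (7), write the expectation as $p^{|J|}\mathbb E_J[x^TWE\zeta]$ and use the Cauchy–Schwarz inequality.

For $E=U$, condition (a) covers every term of the expansion except $J=J'=\emptyset$. That term is $U^Tx$, which vanishes by assumption when it occurs.

Finally, $\mathbb E_JW=\sum_{J'\subseteq J}(p^{-1}-1)^{|J'|}P_{J'}$, which gives (8). ∎

### A.2 Proof of Lemma 2

We use that $\|W^{1/2}U\Gamma\|=\|\Gamma\|^{1/2}\le2$.

**Part 1.** Let $F^0=P_\perp WU\Gamma$. It equals $WU\Gamma-U$ for a good mask and zero otherwise. Thus $\|F^0\|\le2p^{-\ell/2}$, and for $J\ne\emptyset$,
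$$\|P_JF^0\|\le2p^{-\ell/2}\mathbf 1\{J\subseteq S\}+\varepsilon p^{|J|/2}.$$
This gives the first two admissibility bounds.

For a unit vector $x$ with $U^Tx=0$, (6) gives $\mathbb E\|(F^0)^Tx\|^2\le16\cdot2^\ell\varepsilon^2$. This bounds $\|\mathbb EF^0(F^0)^T\|$, and hence $\|\mathbb EF^0\|^2$. For $J\ne\emptyset$, apply (7) to $U$ with $\zeta=\Gamma z$, where $z$ is a unit vector. Together with (a), this gives
$$\|P_J\mathbb EF^0\|\le(4\cdot2^{\ell/2}+1)\,\varepsilon p^{|J|/2}.$$

**Part 2.** By scaling, assume $\|E\|_\sharp=1$. Set $\tau=2^{2\ell+8}$. For a good mask, let $Q$ be the spectral projection of $E^TWE$ onto its eigenvalues at most $\tau$. Otherwise let $Q=0$. Define
$$F=WEQ-WUH,\qquad H=\Gamma U^TWEQ.$$
Then $F$ is observable and $U^TF=0$. Since $\|W^{1/2}EQ\|\le\sqrt\tau$, we have $\|H\|\le2\sqrt\tau$.

The matrix $\Pi=W^{1/2}U\Gamma U^TW^{1/2}$ is an orthogonal projection, and $F=W^{1/2}(I-\Pi)W^{1/2}EQ$. Hence $\|F\|^2\le\tau p^{-\ell}$. As $P_JF=0$ unless $J\subseteq S$, we also have $\mathbb E\|P_JF\|^2\le\tau p^{|J|-\ell}$. For a unit vector $x$ with $U^Tx=0$, (6) gives
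$$\mathbb E\|F^Tx\|^2\le2^{\ell+1}(1+4\tau\varepsilon^2).$$
Thus $F$ is $C$-admissible.

It remains to bound the bias. Let $x=P_Jx$ and $z$ be unit vectors. When $J=\emptyset$ we may assume $U^Tx=0$, because $U^T(E-\mathbb EF)=0$. Since $\mathbb EW=I$,
$$x^T(E-\mathbb EF)z=\mathbb E\,x^TWE(I-Q)z+\mathbb E\,x^TWUHz.$$
For good masks, $I-Q\preceq E^TWE/\tau$. By (8) and (5),
$$\mathbb E_J\|(I-Q)z\|^2\le2^\ell/\tau+\pi p^{-|J|}\le2^{\ell+1}/\tau$$
for large $C_1$. Applying (7) to both terms, we obtain for small $\varepsilon$
$$|x^T(E-\mathbb EF)z|\le2^{\ell/2}p^{|J|/2}\Big(\sqrt{2^{\ell+1}/\tau}+2\varepsilon\sqrt\tau\Big)\le\tfrac14p^{|J|/2}.\qquad∎$$

### A.3 Proof of Lemma 3

Fix $J$ with $|J|\le\ell$. The matrices $Z_c=P_JF(S_c)Tv_cv_c^T$ are independent. Their sum is $P_JYV$, with mean $P_J(\mathbb EF)TG$. Admissibility and $p^\ell\le p^{|J|}$ give
$$\|Z_c\|\le\frac{2\kappa\nu}{qp^{\ell/2}}\le\frac{2\kappa p^{|J|/2}\beta}L,$$
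$$\Big\|\sum_c\mathbb EZ_c^TZ_c\Big\|\le\kappa^2p^{|J|-\ell}\cdot\frac{4\nu}{q^2}\cdot2q=\frac{8\kappa^2p^{|J|}\beta}L,$$
$$\Big\|\sum_c\mathbb EZ_cZ_c^T\Big\|\le\nu\,\|\mathbb E\,FTGT^TF^T\|\le\frac{8\kappa^2\nu}q\le\frac{8\kappa^2p^{|J|}\beta}L.$$
The first claim follows from the matrix Bernstein inequality and a union bound over at most $(d+1)^\ell$ sets $J$.

Next, $YY^T$ is a sum of independent positive semidefinite matrices of norm at most $4\kappa^2\beta/(qL)$. Its mean has norm at most $(8/q)\|\mathbb EFF^T\|$. The matrix Chernoff inequality gives the second claim. ∎

### A.4 Proof of Lemma 4

Let $\Lambda=W-WU\Gamma U^TW$ for a good mask and $\Lambda=0$ otherwise. Then $0\preceq\Lambda\preceq p^{-\ell}I$ and $\Lambda U=0$. For a unit vector $x$ with $U^Tx=0$, (5) and (6) give
$$\mathbb E\,x^T\Lambda x\ge1-\pi p^{-\ell}-4\cdot2^\ell\varepsilon^2\ge\tfrac12.$$
Apply the matrix Chernoff inequality to $\sum_c\Lambda_c\otimes v_cv_c^T$ on $\operatorname{range}(P_\perp)\otimes\mathbb R^R$. The mean is at least $I/2$, and the summands have norm at most $\nu p^{-\ell}\le1/(C_1L^2)$. Thus w.h.p.
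$$\sum_c\|\Lambda_c^{1/2}Bv_c\|^2\ge\tfrac14\|B\|_F^2\qquad\text{whenever }U^TB=0.$$
Take $B=P_\perp\Delta V$ and $\Delta_\perp=P_\perp\Delta(I-VV^T)$. Since $W_c\Delta e_c=0$ and $\Lambda_cU=0$, we have $\Lambda_c^{1/2}Bv_c=-\Lambda_c^{1/2}\Delta_\perp e_c$. The sum above is therefore at most $p^{-\ell}\|\Delta_\perp\|_F^2$. ∎

### A.5 Proof of Lemma 5

We use induction on $k$. For $k=0$, the matrix $Z$ is deterministic. For $k\ge1$, write $w_I=p^{-|I|}\mathbf 1\{I\subseteq S\}$. Revealing the coordinates in order gives the martingale decomposition
$$Z-\mathbb EZ=\sum_{i=1}^d\xi_iZ_i,\qquad Z_i=\sum_{I\ni i}w_{I\cap[i-1]}A_I.$$
Each $Z_i$ is a polynomial of the same form, with degree at most $k-1$ and parameter $\lambda\beta p$. So is $\sum_iZ_i$, with parameter $k\lambda$. By $d+1$ applications of the induction hypothesis, we have
$$\max_i\|Z_i\|\le2\lambda\beta p,\qquad\Big\|\sum_iZ_i\Big\|\le2k\lambda,$$
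outside an event of probability at most $2R(d+1)(d+2)^{k-1}e^{-1/(40k\beta)}$.

Replace $Z_i$ by zero whenever $\|Z_i\|>2\lambda\beta p$. This truncation is predictable, and the resulting martingale has increments of norm at most $2\lambda\beta$. When the two displayed bounds hold, it agrees with the original martingale, and its predictable quadratic variation has norm at most $4k\beta\lambda^2$. The matrix Freedman inequality adds at most $2Re^{-1/(40k\beta)}$ to the failure probability. ∎

## Appendix B: Proof of Lemmas in Section 6

### B.1 Proof of Lemma 6

Extend $Q$ to a matrix $\widetilde Q$ on $(\mathbb R^n)^{\otimes\ell}$ as follows. For tuples with distinct entries and underlying sets $I$ and $I'$, its entry is $Q_{II'}/\ell!$. All other entries are zero. Then $\|\widetilde Q\|=\|Q\|$ and $\operatorname{tr}\widetilde Q=\operatorname{tr}Q$. As bilinear forms on $\mathrm{Sym}$,
$$\Phi(A)^TQ\,\Phi(A)=\frac1{\ell!\,D_n}(A^{\otimes\ell})^T\widetilde QA^{\otimes\ell}.$$
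Let $Q_j$ be the partial trace of $\widetilde Q$ over $\ell-j$ factors, so that $\|Q_j\|\le n^{\ell-j}\|Q\|$.

A product of entries from distinct rows of $A$ is a Wick product. By the multiplication formula for Wick products (Appendix C) and permutation symmetry, on $\mathrm{Sym}$ we have
$$\Phi(A)^TQ\,\Phi(A)=\frac1{\ell!\,D_n}\sum_{j=0}^\ell\binom\ell j^2(\ell-j)!\ Z_j\otimes I,\qquad Z_j={:}(A^{\otimes j})^TQ_jA^{\otimes j}{:}\,.\tag{13}$$
The term $j=0$ equals $(\operatorname{tr}Q/D_n)I$.

For $j\ge1$, write $A=(2j)^{-1/2}\sum_{s=1}^{2j}B_s$ with independent standard Gaussian matrices $B_s$. Then $Z_j=(2j)^j\,\mathbb E[Z_j'\mid A]$, where
$$Z_j'=(B_1\otimes\dots\otimes B_j)^TQ_j(B_{j+1}\otimes\dots\otimes B_{2j}).$$
By Jensen's inequality, it suffices to bound the moments of $Z_j'$. We use the iterated Khintchine inequality.

A flattening of $Z_j'$ assigns the index pair of each $B_s$ to the rows or to the columns. Call the rows the natural side for $s\le j$, and the columns the natural side for $s>j$. Suppose that $h$ of the pairs are not on their natural side. The flattening is then a tensor product of:

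- $h$ identity matrices;
- $2j-h$ vectorized identity matrices, each of norm $\sqrt r$;
- the matrix $Q_j$ with $h$ of its indices moved to the other side.

Moving one index changes an operator norm by a factor of at most $\sqrt n$, and moving all $2j$ indices is a transposition. The flattening therefore has norm at most
$$r^{j-h/2}\,n^{\min\{h,\,2j-h\}/2}\,\|Q_j\|\le(rn)^{j/2}n^{\ell-j}\|Q\|.$$
All dimensions are $n^{O(\ell)}$ and $t\ge\log n$. Hence
$$(\mathbb E\|Z_j\|^t)^{1/t}\le Cn^\ell(t^2r/n)^{j/2}\|Q\|.$$
Insert this in (13), use $\ell!\,D_n\ge(n/2)^\ell$ and $t^2r\le n$, and apply Markov's inequality. ∎

### B.2 Proof of Lemma 7

Assume $\alpha=1$, and let $Z_k=\sum_{j\le k}Y_jY_j^T$. Let $n_+$ be the number of eigenvalues of $Z_K$ above $42$. We first show that $n_+$ is small and then bound the largest eigenvalue.

**Few eigenvalues are large.** Put $u_k=40+2k/K$. Starting from $\widetilde Z_0=0$, we construct matrices $0\preceq\widetilde Z_k\preceq(u_k-4/t)I$. At step $k$, let $B_k=(u_kI-\widetilde Z_{k-1})^{-1}$.

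- If $\|Y_k^TB_kY_k\|\le1/2$, add $Y_kY_k^T$ to $\widetilde Z_{k-1}$. All eigenvalues then remain below $u_k$. Otherwise skip the addition.
- Reset to zero every eigenvalue above $u_k-4/t$. Let $n_k$ be their number, and call the result $\widetilde Z_k$.

Let $\psi_k=\operatorname{tr}(u_kI-\widetilde Z_k)^{-1}$. Each reset lowers this potential by at least $t/4-1/40\ge t/8$. The Woodbury identity therefore gives
$$\psi_k+\tfrac t8n_k\le\operatorname{tr}B_k+2\operatorname{tr}(Y_k^TB_k^2Y_k).$$
The last term has conditional mean at most $(2/K)\operatorname{tr}B_k^2$. The shift from $u_{k-1}$ to $u_k$ gives $\operatorname{tr}B_k\le\psi_{k-1}-(2/K)\operatorname{tr}B_k^2$. Thus
$$\psi_k+\tfrac t8\sum_{j\le k}n_j$$
is a nonnegative supermartingale starting at $w/40$. With probability at least $9/10$, it never exceeds $w/4$.

We always have $\|B_k\|\le t/4$. When $\psi_{k-1}\le w/4$, (11) shows that step $k$ is skipped with conditional probability at most $e^{-3t}$. Since $K\le e^t$, with probability at least $1/2$ no step is skipped and $\sum_kn_k\le2w/t$. In that case $Z_K-\widetilde Z_K$ has rank at most $2w/t$, so $n_+\le2w/t$.

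By interlacing, changing one $Y_k$ changes $n_+$ by at most $h$. McDiarmid's inequality shows that a deviation of $n_+$ from its mean by $h\sqrt{Kt}\le w/t$ has probability at most $e^{-2t}$ in each direction. Hence $\mathbb En_+\le3w/t$, and
$$\mathbb P(n_+>4w/t)\le e^{-2t}.\tag{14}$$

**No eigenvalue is very large.** Let $\Pi_k$ be the spectral projection of $Z_{k-1}$ onto its eigenvalues above $42$. Its rank is at most $n_+$, because $Z_{k-1}\preceq Z_K$. Define
$$\mathcal G_k=\big\{\|\Pi_kY_k\|^2\le5/t,\ \ \|Y_k\|^2\le2\big\}.$$
Apply (11) conditionally with $Q=\Pi_k$ and with $Q=I$. Together with (14), this shows that all the events $\mathcal G_k$ hold with probability at least $1-3e^{-2t}$.

We have
$$Z_k\preceq Z_{k-1}+2\Pi_kY_kY_k^T\Pi_k+2(I-\Pi_k)Y_kY_k^T(I-\Pi_k).$$
The right side is block diagonal. On $\mathcal G_k$, its block on the kernel of $\Pi_k$ has norm at most $46$. For the other block, take $\lambda=t/10$, so that $2\lambda\|\Pi_kY_k\|^2\le1$. The Golden–Thompson inequality and the bound $e^x\le1+2x$ on $[0,1]$ give
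$$\operatorname{tr}e^{\lambda Z_k}\le we^{46\lambda}+\operatorname{tr}\big[e^{\lambda Z_{k-1}}(I+4\lambda\Pi_kY_kY_k^T\Pi_k)\big]\qquad\text{on }\mathcal G_k.$$
Let $f_k=\mathbb E[\mathbf 1_{\mathcal G_1\cap\dots\cap\mathcal G_k}\operatorname{tr}e^{\lambda Z_k}]$. Then $f_0=w$ and
$$f_k\le we^{46\lambda}+(1+4\lambda/K)f_{k-1}.$$
Consequently $f_K\le2Kwe^{50\lambda}\le2e^{7t}$. By Markov's inequality, the probability that all $\mathcal G_k$ hold and $\|Z_K\|>100$ is at most $2e^{-3t}$. ∎

### B.3 Proof of Lemma 8

Let $t$ be a large constant multiple of $L$, and put $\alpha_0=10^{-7}$. By appending independent blocks we may assume $K\ge t^3$, since the conclusion passes to submatrices. If the constant in the hypothesis is large enough, then $Kr_\ell/D_n\le\alpha_0$. Moreover, the error in Lemma 6, with parameter $3t$, is at most $(\alpha_0/t)\|Q\|$.

Lemma 6 with $Q=I$ shows that w.h.p. every diagonal block of $\Phi^T\Phi$ is within $\alpha_0$ of $I$. Lemma 7, with $Y_k=\Phi(A_k)$, $w=D_n$ and $\alpha=1$, shows that w.h.p. $\|\Phi\|\le10$.

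For $\mathcal K\subseteq[K]$, let $\Phi_{\mathcal K}$ be $\Phi$ with the blocks outside $\mathcal K$ set to zero. The off-diagonal part of $\Phi^T\Phi$ is four times the average of $\Phi_{\mathcal K}^T\Phi_{\mathcal K^c}$ over all $\mathcal K$.

Fix $\mathcal K$ and condition on the blocks outside it. Choose a matrix $O$ with $Kr_\ell$ orthonormal columns whose range contains these blocks. By (10) and Lemma 6, the matrices
$$Y_k=\mathbf 1\{k\in\mathcal K\}\,O^T\Phi(A_k)$$
satisfy the hypotheses of Lemma 7 with $w=Kr_\ell$ and $\alpha=\alpha_0$. Hence $\|O^T\Phi_{\mathcal K}\|\le10\sqrt{\alpha_0}$, except with probability $5e^{-2t}$. When this bound holds and $\|\Phi\|\le10$, we have $\|\Phi_{\mathcal K}^T\Phi_{\mathcal K^c}\|\le100\sqrt{\alpha_0}$.

By Markov's inequality, w.h.p. the exceptional sets $\mathcal K$ form a fraction at most $\alpha_0$ of all sets. For these we use the bound $\|\Phi\|^2\le100$. Altogether,
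$$\|\Phi^T\Phi-I\|\le\alpha_0+400\sqrt{\alpha_0}+400\alpha_0\le\tfrac13.\qquad∎$$

## Appendix C: Auxiliary lemmas

In the first two statements, the matrices $Z_i$ are independent, have dimensions $e^{O(L)}$, and satisfy $\|Z_i\|\le B$.

**Matrix Bernstein [19].** If $\sum_i\mathbb EZ_iZ_i^T$ and $\sum_i\mathbb EZ_i^TZ_i$ have norm at most $\sigma^2$, then w.h.p.
$$\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|\le C(\sigma\sqrt L+BL).$$

**Matrix Chernoff [19].** Let $Z_i\succeq0$ and $Z=\sum_iZ_i$. Then w.h.p. $\|Z\|\le C(\|\mathbb EZ\|+BL)$. If $\lambda_{\min}(\mathbb EZ)\ge CBL$, then w.h.p. $\lambda_{\min}(Z)\ge\frac12\lambda_{\min}(\mathbb EZ)$ and $\|Z\|\le2\|\mathbb EZ\|$.

**Matrix Freedman [18].** Consider a symmetric $R\times R$ martingale that starts at zero and has increments of norm at most $B$. The probability that its final norm is at least $u$, while its predictable quadratic variation has norm at most $\sigma^2$, is at most
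$$2R\exp\Big(-\frac{u^2/2}{\sigma^2+Bu/3}\Big).$$

**Iterated Khintchine inequality [10]; see also [2].** Let $Z=\sum g^{(1)}_{i_1}\cdots g^{(k)}_{i_k}H_{i_1\dots i_k}$, with independent standard Gaussian variables $g^{(s)}_i$ and fixed matrices $H_{i_1\dots i_k}$. A *flattening* is a block matrix of these coefficients in which each $i_s$ serves as either a row index or a column index. For $t\ge2$, the Schatten $t$-norm satisfies
$$(\mathbb E\|Z\|_{S_t}^t)^{1/t}\le(C\sqrt t)^k\max_{\text{flattenings }H}\|H\|_{S_t}.$$

**Wick products [12, Chapters 3 and 4].** Consider centered, jointly Gaussian variables. The product of two Wick products is a sum over partial matchings between their factors. Each term is the product of the covariances of the matched pairs, times the Wick product of the unmatched factors. The conditional expectation of a Wick product, given a jointly Gaussian family, is the Wick product of the conditional expectations of its factors.
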